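\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assX}{Assumption X}
\newtheorem*{assY}{Assumption Y}
\newtheorem*{assK}{Assumption K}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\PX}{\mathbb{P}_{\mathbf{X}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Distribution of the Uniform Error in Local Linear Regression Estimation of the Conditional Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic error of the local linear regression (LLR) estimator of $F(y|x)$ is known to be $O_p(\sqrt{|\log h_1|/(nh_1^d)})$, uniformly in $y$ and over the support of the covariates, whenever $nh_1^d/|\log h_1|\to\infty$. Under the same condition on $h_1$, and mild continuity of $F$, we determine the distribution of this uniform error. Given the covariates, it is approximated in Kolmogorov distance by a law that does not involve $F$ and can be simulated. With undersmoothing, this yields confidence bands with asymptotically exact coverage over the whole support. The bandwidth condition is necessary even for consistency, and we prove that Gaussian approximation fails on part of the range it allows. We also find the exact constant in the uniform rate, in every dimension and with the boundary included.

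\medskip
\noindent\textbf{Keywords:} Uniform Pivotal Representation, Anti-Concentration, Uniform Confidence Band, Exact Uniform Convergence Rate.
\end{abstract}

\section{Introduction}

This paper is concerned with the largest error made by the local linear regression (LLR) estimator of the conditional distribution function
\[
F(y|x)=\Pp(Y\le y\mid X=x),\qquad y\in\R,\ x\in\X,
\]
where $\X\subset\R^d$ is the support of $X$. Let $h=h_1$ be the bandwidth for the covariates, and put $N=nh^d$ and $L=|\log h|$. \citet[Theorem 2]{xie} shows that the stochastic part of the error is $O_p(\sqrt{L/N})$, uniformly over $\R\times\X$, under the condition
\begin{equation}\label{eq:bw}
h\to0,\qquad N/L\to\infty .
\end{equation}

Our main result, Theorem \ref{thm:law}, replaces this bound by a distributional approximation and keeps \eqref{eq:bw} as the only condition on $h$. Given the covariates, the uniform error is asymptotically distribution-free, like the classical Kolmogorov statistic. Its law can be simulated by applying the LLR weights to independent uniform variables. Without \eqref{eq:bw} the estimator is not uniformly consistent, so the result covers the whole range of uniform consistency. We also obtain the exact constant in front of $\sqrt{L/N}$.

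Earlier refinements of the rate are of two kinds. The first gives constants under a minimal bandwidth condition. \citet{em} do this for the Nadaraya--Watson estimator and \citet{ferrigno} for the LLR estimator, both for $d=1$ and on an interior interval. Such results do not give bands with a prescribed confidence level. We show that for $d\ge2$ the interior constant can also be much too small for the whole support.

The second kind gives distributional approximations under stronger bandwidth conditions. Gaussian approximations are developed by \citet{cck} for suprema of local empirical processes, by \citet{ccjm} for local polynomial estimators of conditional densities and distribution functions on a cube, and by \citet{cy} for residual-based empirical processes. The coupling bound of \citet{cy} contains the term $(\log n)/\sqrt N$, which is small enough to determine the law of the supremum only if $N\gg L\log^2n$. Recently, \citet{cmu} justify bootstrap bands for local polynomial estimators of $F$, under the condition $nh^{2d}\to\infty$ up to logarithms when the band is uniform in all covariates. These papers cover many estimators that we do not consider. For the present one, no Gaussian approximation with the matching covariance can reach \eqref{eq:bw}: we prove that it fails when $L\ll N\ll L^2/\log L$.

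The idea of simulating a conditionally pivotal process comes from quantile regression \citep{pwy,bccf}. \citet{dl} use the same quantile transformation to build bands for isotonic quantile curves. To obtain an approximation in Kolmogorov distance from such a coupling, one must show that the supremum of the pivot does not concentrate on short intervals. The usual argument passes through a Gaussian process and is unavailable here. Our methodological contribution is a direct anti-concentration inequality for weighted empirical processes. Its proof slightly perturbs the law of the observations, in the spirit of \citet{chatterjee}. A related inequality, suited to dense rather than local weights, is the Littlewood--Offord theorem for polytopes of \citet{ost}.

Section \ref{sec:model} defines the estimator and lists the assumptions. Section \ref{sec:rep} gives the pivotal representation, Section \ref{sec:law} the distribution of the uniform error, and Section \ref{sec:const} the exact constant. All proofs are in Appendix \ref{app:proofs}, and the cited tools are stated in Appendix \ref{app:ept}.

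\section{Model and Assumptions}\label{sec:model}

We observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$, and we use the estimator and notation of \citet{xie}. Given kernels $w$ and $k$ and a second bandwidth $h_2\ge0$, put
\[
K_i(y)=\int\one\{Y_i\le y-h_2v\}k(v)\,dv,\qquad u_i=u_i(x)=\frac{X_i-x}{h}.
\]
The choice $h_2=0$ gives the unsmoothed estimator. Let $\bm r(u)=(1,u^\top)^\top$, $\bm\phi(u)=\bm r(u)w(u)$, $\bm e_0=(1,0,\dots,0)^\top$ and $H_1=\mathrm{diag}(1,h,\dots,h)$. Define
\[
\hat\Xi(x)=\frac1N\sum_{i=1}^n\bm\phi(u_i)\bm r(u_i)^\top,\qquad
\hat\Gamma(x)=\frac1N\sum_{i=1}^n\bm\phi(u_i)\bm\phi(u_i)^\top,\qquad
\bm W_i(x)=\frac1N\hat\Xi(x)^{-1}\bm\phi(u_i),
\]
and $\Xi=\E\hat\Xi$, $\Gamma=\E\hat\Gamma$. The LLR coefficient vector $\hat{\bm\beta}$ and its pseudo-true value $\bar{\bm\beta}$ are given by
\[
H_1\hat{\bm\beta}(y,x)=\sum_{i=1}^n\bm W_i(x)K_i(y),\qquad
H_1\bar{\bm\beta}(y,x)=\Xi(x)^{-1}h^{-d}\,\E[\bm\phi(u_1)K_1(y)].
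\]
The estimator is $\hat F(y|x)=\bm e_0^\top\hat{\bm\beta}(y,x)$, and we write $\bar F(y|x)=\bm e_0^\top\bar{\bm\beta}(y,x)$. A supremum over $x$ that involves $\hat\Xi(x)^{-1}$ is set to $+\infty$ if $\hat\Xi(x)$ is singular for some $x\in\X$. The weights reproduce affine functions:
\begin{equation}\label{eq:reproduce}
\sum_{i=1}^n\bm W_i(x)\bm r(u_i)^\top=I .
\end{equation}
The variation of $F$ over a smoothing window is measured by
\[
\rho=\rho_n=h\vee\sup\big\{|F(y'|x')-F(y|x)|:\ x,x'\in\X,\ \|x-x'\|_\infty\le h,\ |y-y'|\le h_2\big\}.
\]

\begin{assX}
The support $\X$ is compact. The density $f_X$ is bounded, and bounded away from zero, on $\X$. For some $\lambda_0>0$, $\vol(\X\cap B(x,\epsilon))\ge\lambda_0\epsilon^d$ for all $x\in\X$ and $\epsilon\in(0,1]$, where $B(x,\epsilon)$ is the open Euclidean ball.
\end{assX}

\begin{assY}
The function $F(\cdot|x)$ is continuous for every $x\in\X$, and $\rho=O(h^a)$ for some $a>0$.
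\end{assY}

\begin{assK}
We have $w(u)=\prod_{\ell=1}^dw_\ell(u_\ell)$, where each $w_\ell$ is a symmetric density of bounded variation, positive on $(-1,1)$ and zero outside $[-1,1]$. The kernel $k$ is a symmetric density that is zero outside $[-1,1]$.
\end{assK}

Assumption X weakens the support condition of \citet{fg} used by \citet{xie}. The support need not be convex and $f_X$ need not be continuous. Assumption Y holds if $F$ is H\"older continuous with any positive exponent and $h_2$ is bounded by any positive power of $h$. If $F$ has bounded derivatives and $h_2=O(h)$, which is the setting of Theorem 4 in \citet{xie}, then $\rho=O(h)$. In Assumption K, any compact support of $k$ can be reduced to $[-1,1]$ by rescaling $h_2$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\PX$ for probability conditional on the design $X_1,\dots,X_n$. We write $\xi_n=O_*(a_n)$ if for every $A>0$ there is $C$ such that $\Pp(|\xi_n|>Ca_n)\le h^A$ for all large $n$.

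\section{Uniform Pivotal Representation}\label{sec:rep}

The first lemma shows that the design is well behaved up to the boundary. Its eigenvalue bound is a version of Lemma 1 in \citet{xie}, which goes back to \citet{fg}.

\begin{lemma}\label{lem:design}
Let Assumptions X and K and condition \eqref{eq:bw} hold. For $h\le1$ and $x\in\X$, the eigenvalues of $\Xi(x)$ and $\Gamma(x)$ lie in $[1/C,C]$. Moreover,
\[
\sup_{x\in\X}\big(\|\hat\Xi(x)-\Xi(x)\|+\|\hat\Gamma(x)-\Gamma(x)\|\big)=O_*\big(\sqrt{L/N}\big),
\]
and $\sup_{x\in\R^d}\#\{i:\|X_i-x\|_\infty\le2h\}=O_*(N)$.
\end{lemma}

By the quantile transformation, on a possibly enlarged probability space there are independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, independent of the design, such that almost surely
\[
\one\{Y_i\le y\}=\one\{U_i\le F(y|X_i)\}\quad\text{for all }y .
\]
When $F(\cdot|x)$ is continuous, $U_i=F(Y_i|X_i)$. Define the \emph{pivotal process}
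\[
\bm Z(t,x)=\sum_{i=1}^n\bm W_i(x)\big(\one\{U_i\le t\}-t\big),\qquad t\in[0,1],\ x\in\X .
\]
Its law given the design is completely known.

\begin{theorem}\label{thm:rep}
Let Assumptions X and K and condition \eqref{eq:bw} hold. For every $F$ and every sequence $h_2\ge0$,
\[
\sup_{y\in\R,\,x\in\X}\big\|H_1\big(\hat{\bm\beta}(y,x)-\bar{\bm\beta}(y,x)\big)-\bm Z(F(y|x),x)\big\|=O_*(R_n),
\]
where
\[
R_n=\sqrt{\frac{\rho L}{N}}+\frac{L}{N\log\{e+L/(N\rho)\}} .
\]
If Assumption Y also holds, then for every $\gamma\in(0,1/2)$,
\begin{equation}\label{eq:small}
\sqrt{NL}\,R_n=O\big(\sqrt{L/N}+\rho^\gamma\big)=o(1).
\end{equation}
\end{theorem}

Lemmas \ref{lem:design} and \ref{lem:max} give $\sup\|\bm Z\|=O_*(\sqrt{L/N})$, so Theorem \ref{thm:rep} contains Theorem 2 of \citet{xie}. To approximate the law of the supremum, we need a remainder that is $o((NL)^{-1/2})$. The remainder $L/N$ in the linear representation of \citet[Theorem 4]{xie} has this property only if $N\gg L^3$, while \eqref{eq:small} provides it throughout \eqref{eq:bw}. The two representations have different leading terms. The earlier one is a sum of independent variables and has the smaller remainder when $N\rho\gg L$, so it remains the appropriate one for semiparametric applications.

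\section{Distribution of the Uniform Error}\label{sec:law}

We first state the anti-concentration inequality. It allows signed weights and places no restriction on the size of the index set. Its main term is proportional to the tail probability, which is what allows us to add the bounds over many windows.

\begin{lemma}\label{lem:anti}
Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Let $\mathcal A\subset[-1,1]^m$ be nonempty, and let $p\in[0,1]^m$, $\tau\in(0,1/2]$ and $\kappa>0$. With $(a,t)$ ranging over $\mathcal A\times[\tau,1-\tau]$, put
\[
M=\sup_{a,t}\sum_{i=1}^ma_i\big(\one\{U_i\le t\}-t\big),
\]
and let $\pi$ be the smaller of
\[
\Pp\Big(\inf_{a,t}\sum_ia_ip_i\one\{U_i>t\}<\kappa m\Big)\quad\text{and}\quad
\Pp\Big(\sup_{a,t}\sum_ia_ip_i\one\{U_i\le t\}>-\kappa m\Big).
\]
If $\lambda\ge1$ and $8/\kappa\le\epsilon\le(\tau\kappa/4)\sqrt{m/\lambda}$, then for every $z\in\R$,
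\[
\Pp(z-\epsilon<M\le z)\le\frac{16\,\epsilon}{\tau\kappa}\sqrt{\frac\lambda m}\;\Pp(M>z)+4\pi+2e^{-\lambda}.
\]
\end{lemma}

Fix a nonempty set $\mathcal E$ of unit vectors in $\R^{d+1}$ and write $|\bm v|_{\mathcal E}=\sup_{\bm e\in\mathcal E}|\bm e^\top\bm v|$. Let the scale function $s$ be either the constant $1$ or
\[
\hat s(x)=\Big(N\sum_i(\bm e_0^\top\bm W_i(x))^2\Big)^{1/2}=\big(\bm e_0^\top\hat\Xi(x)^{-1}\hat\Gamma(x)\hat\Xi(x)^{-1}\bm e_0\big)^{1/2}.
\]
The uniform error and its pivotal counterpart are
\[
T=\sup_{y\in\R,\,x\in\X}\frac{|H_1(\hat{\bm\beta}(y,x)-\bar{\bm\beta}(y,x))|_{\mathcal E}}{s(x)},\qquad
T^\circ=\sup_{t\in[0,1],\,x\in\X}\frac{|\bm Z(t,x)|_{\mathcal E}}{s(x)} .
\]
When $\mathcal E$ is the unit sphere and $s=1$, $T$ is the quantity bounded in Theorem 2 of \citet{xie}. When $\mathcal E=\{\bm e_0\}$, it is $\sup|\hat F-\bar F|/s$.

\begin{theorem}\label{thm:law}
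Let Assumptions X, Y and K and condition \eqref{eq:bw} hold, and let $\gamma\in(0,1/2)$. There is $C$ such that, for all large $n$, with probability at least $1-h$,
\begin{equation}\label{eq:kolm}
\sup_{z\in\R}\big|\PX(T\le z)-\PX(T^\circ\le z)\big|\le C\bigg(\sqrt{\frac{|\log h_1|}{nh_1^d}}+\rho^\gamma\bigg)
\end{equation}
and, for every $\epsilon\ge0$,
\begin{equation}\label{eq:anti}
\sup_{z\in\R}\PX(|T^\circ-z|\le\epsilon)\le C\big(\epsilon\sqrt{NL}+\sqrt{L/N}+h\big).
\end{equation}
\end{theorem}

The right side of \eqref{eq:kolm} tends to zero, and its first term is the uniform convergence rate itself. We do not claim that the term $\rho^\gamma$ is optimal. For large bandwidths it may exceed the error of a Gaussian approximation.

As an application, take $\mathcal E=\{\bm e_0\}$ and let $q_\alpha$ be the $(1-\alpha)$-quantile of $T^\circ$ under $\PX$. It can be simulated from the design alone. Write $b_n=\sup_{y,x}|\bar F(y|x)-F(y|x)|$ for the bias.

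\begin{corollary}\label{cor:band}
Under the conditions of Theorem \ref{thm:law}, uniformly in $\alpha\in(0,1)$,
\[
\Pp\big(|\hat F(y|x)-F(y|x)|\le q_\alpha s(x)\text{ for all }y\in\R,\ x\in\X\big)
=1-\alpha+O\big(\sqrt{L/N}+\rho^\gamma+b_n\sqrt{NL}\big).
\]
We always have $b_n=O(\rho)$. If $\X$ is convex and $F$ has bounded continuous second derivatives, then $b_n=O(h_1^2+h_2^2)$.
\end{corollary}

Thus, in the smooth case with $h_2=O(h_1)$, the band has asymptotically exact coverage under \eqref{eq:bw} and the undersmoothing condition $nh_1^{d+4}|\log h_1|\to0$. The next theorem shows that \eqref{eq:bw} cannot be relaxed and that $T^\circ$ cannot be replaced by its Gaussian analogue.

\begin{theorem}\label{thm:sharp}
Let Assumptions X, Y and K hold, and let $h\to0$.
\begin{enumerate}
\item[(i)] If $N=O(L)$, then $\Pp(\sup_{y,x}|\hat F(y|x)-F(y|x)|<c)\to0$ for some $c>0$.
\item[(ii)] Suppose that $N/L\to\infty$ and $N=o(L^2/\log L)$. Take $\mathcal E=\{\bm e_0\}$ and $s=\hat s$. Given the design, let $\mathbb G(y,x)$ be a separable centered Gaussian process with the same covariance as $\hat F(y|x)/\hat s(x)$. Then
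\[
\sup_{z\in\R}\Big|\PX(T\le z)-\PX\Big(\sup_{y,x}|\mathbb G(y,x)|\le z\Big)\Big|\overset{p}{\to}1 .
\]
\end{enumerate}
\end{theorem}

The obstruction in (ii) is the fourth cumulant of the indicators. The same effect is known to limit Gaussian approximation for maxima of sums of random signs; see, for example, \citet{gap}.

\section{Exact Uniform Convergence Rate}\label{sec:const}

The variance of $\hat F$ can be much larger near the boundary, but there are fewer windows there. The size of the uniform error depends on the balance of these two effects. Let
\[
v(x)=\bm e_0^\top\Xi(x)^{-1}\Gamma(x)\Xi(x)^{-1}\bm e_0,
\]
which depends on $h$, and let $\Lambda_n$ be the unique solution of
\begin{equation}\label{eq:Lambda}
\int_\X\exp\{-\Lambda_n/v(x)\}\,dx=h^d .
\end{equation}
By Lemma \ref{lem:design}, $c\le v\le C$, and therefore $cL\le\Lambda_n\le CL$ for large $n$.

\begin{theorem}\label{thm:const}
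Let Assumptions X and K and condition \eqref{eq:bw} hold. Suppose that each $F(\cdot|x)$ is continuous and $\rho\to0$. Then
\[
\sup_{y\in\R,\,x\in\X}|\hat F(y|x)-\bar F(y|x)|=(1+o_p(1))\sqrt{\frac{\Lambda_n}{2nh_1^d}} .
\]
\end{theorem}

We evaluate $\Lambda_n$ for a convex polytope. For a set $D\subset\R^d$, put
\[
\Omega_D=\int_D\bm\phi(u)\bm r(u)^\top du,\qquad V(D)=\int_D\big(\bm e_0^\top\Omega_D^{-1}\bm\phi(u)\big)^2du .
\]
For a nonempty face $G$, including $G=\X$, let $\mathcal C_G$ be the cone of vectors $u$ such that $\nu^\top u\le0$ for the outer normals $\nu$ of all facets containing $G$. Put $V_G=\sup_{z\in\mathcal C_G}V(\mathcal C_G-z)$.

\begin{corollary}\label{cor:poly}
Under the conditions of Theorem \ref{thm:const}, suppose that $\X$ is a convex polytope and $f_X$ is continuous on $\X$. Then
\[
\sqrt{\frac{nh_1^d}{|\log h_1|}}\ \sup_{y\in\R,\,x\in\X}|\hat F(y|x)-\bar F(y|x)|\overset{p}{\to}
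\max_G\sqrt{\frac{\dim(G)\,V_G}{2\min_Gf_X}} .
\]
If $X$ is uniform on $[0,1]^d$ and $w$ is the uniform kernel, the limit is $\frac12\sqrt{3d-2}$, and it is attained by the edges of the cube.
\end{corollary}

For $d=1$ the endpoints have dimension zero, and the limit is the interior constant $\|w\|_2/\sqrt{2\min f_X}$ of \citet{ferrigno}. In the cube example, the interior contributes only $\sqrt{d/2^{d+1}}$. The limit over the whole support is twice this value for $d=2$ and more than three times this value for $d=3$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{app:proofs}

Throughout, $n$ is large. For $j\in\mathbb Z^d$, call $Q_j=h(j+[0,1)^d)$ a \emph{cell} if it meets $\X$. There are between $ch^{-d}$ and $Ch^{-d}$ cells. For $x\in Q_j$, the \emph{window} $x+[-h,h]^d$ lies in $Q_j^+=h(j+[-1,2)^d)$. The \emph{color} of $Q_j$ is $j$ modulo $3$. The sets $Q_j^+$ of one color are disjoint. We fix $J\ge ch^{-d}$ points $x_1,\dots,x_J\in\X$ in distinct cells of one color.

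\begin{proof}[Proof of Lemma \ref{lem:design}]
Choose $\eta>0$ such that, for every unit vector $\bm b$, the set
\[
\{u\in B(0,1):w(u)\le\eta\text{ or }|\bm b^\top\bm r(u)|\le\eta\}
\]
has volume at most $\lambda_0/2$. This is possible because $w>0$ on $B(0,1)$, and within this ball the second inequality confines $u$ to a slab of width $O(\eta)$. The set $B(0,1)\cap(\X-x)/h$ has volume at least $\lambda_0$. A change of variables therefore gives $\bm b^\top\Xi\bm b\ge c\eta^3$ and $\bm b^\top\Gamma\bm b\ge c\eta^4$. The upper bounds follow from the boundedness of $f_X$ and $w$.

The summands in the entries of $N\hat\Xi$ and $N\hat\Gamma$, and the indicators of the cubes, form Euclidean classes by Lemma \ref{lem:eucl}. Their second moments are at most $Ch^d$. The remaining claims follow from Lemma \ref{lem:max}.
\end{proof}

Call a design \emph{regular} if the two $O_*$ bounds of Lemma \ref{lem:design} hold with a fixed constant, chosen so that regular designs have probability at least $1-h^2$. On a regular design, for all $x\in\X$ and all unit vectors $\bm e$,
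\begin{equation}\label{eq:regular}
\|\hat\Xi(x)^{-1}\|\le C,\quad\|\bm W_i(x)\|\le\frac CN,\quad c\le N\sum_i(\bm e^\top\bm W_i(x))^2\le C,\quad c\le s(x)\le C,
\end{equation}
and each $Q_j^+$ contains at most $CN$ observations.

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Put $t=F(y|x)$. Since $K_i(y)=\int\one\{U_i\le F(y-h_2v|X_i)\}k(v)\,dv$, we have
\begin{equation}\label{eq:sandwich}
\one\{U_i\le t-\rho\}\le K_i(y)\le\one\{U_i\le t+\rho\}\qquad\text{if }\|u_i\|_\infty\le1 .
\end{equation}
Hence the vector
\[
\bm b=H_1\bar{\bm\beta}(y,x)-t\bm e_0=\Xi(x)^{-1}h^{-d}\,\E[\bm\phi(u_1)(K_1(y)-t)]
\]
satisfies $\|\bm b\|\le C\rho$. By \eqref{eq:reproduce},
\[
H_1(\hat{\bm\beta}-\bar{\bm\beta})-\bm Z(t,x)=\hat\Xi(x)^{-1}\frac1N\sum_i\bm\phi(u_i)D_i,\qquad
D_i=K_i(y)-\one\{U_i\le t\}-\bm r(u_i)^\top\bm b .
\]
The formula for $\bm b$ and the independence of $U_i$ and $X_i$ give $\E[\bm\phi(u_i)D_i]=0$. By \eqref{eq:sandwich},
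\begin{equation}\label{eq:D}
\|\bm\phi(u_i)D_i\|\le C\,\one\{\|u_i\|_\infty\le1\}\big(\one\{|U_i-t|\le\rho\}+\rho\big).
\end{equation}
Since $\sup_x\|\hat\Xi(x)^{-1}\|=O_*(1)$, it suffices to bound $\sup_{y,x}\|N^{-1}\sum_i\bm\phi(u_i)D_i\|$. Put $q=L/(N\rho)$.

\medskip\noindent\textbf{Step 1: the case $q\le1$.}
As a function of $(X_i,U_i)$, $K_i(y)$ is nondecreasing in $y$. By Lemma \ref{lem:eucl}, the coordinates of $\bm\phi(u_i)D_i$ therefore range over bounded Euclidean classes whose coefficients do not depend on $n$. By \eqref{eq:D}, their second moments are at most $C\rho h^d$. Lemma \ref{lem:max} gives the bound $O_*(\sqrt{\rho L/N}+L/N)$, and $L/N\le\sqrt{\rho L/N}$ in this case.

\medskip\noindent\textbf{Step 2: the case $q>1$.}
Each set $(x+[-h,h]^d)\times[t-\rho,t+\rho]$ lies in one of the boxes $Q_j^+\times[(l-1)\rho,(l+2)\rho]$, where $l$ is an integer in $[0,1/\rho]$. There are $O(h^{-d-1})$ boxes. The number of points $(X_i,U_i)$ in a box is binomial with mean at most $C_0L/q$.

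Let $m=A'L/\log(e+q)$. Since $q/\log(e+q)\ge c\sqrt{e+q}$, the Chernoff bound shows that, for large $A'$, a given count is at least $m$ with probability at most
\[
\Big(\frac{eC_0L}{qm}\Big)^m\le(e+q)^{-m/2}=h^{A'/2}.
\]
The largest count is thus $O_*(L/\log(e+q))$. The last term in \eqref{eq:D} adds $O_*(N\rho)=O_*(L/q)$ to the sum, which is of no larger order. Division by $N$ proves the first claim.

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:small}.}
We have
\[
\sqrt{NL}\,R_n=L\sqrt\rho+\sqrt{\frac LN}\,\frac{L}{\log(e+q)} .
\]
Assumption Y gives $L=O(\log(1/\rho))$, so the first term is $O(\rho^\gamma)$. Fix $\gamma'\in(\gamma,1/2)$. If $N\le\rho^{-2\gamma'}$, then $\log(e+q)\ge(1-2\gamma')\log(1/\rho)\ge cL$, and the second term is $O(\sqrt{L/N})$. Otherwise it is at most $L^{3/2}\rho^{\gamma'}=O(\rho^\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
Suppose first that $\pi$ is the first of the two probabilities, and let $E$ be the complement of the event defining it. Put
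\[
\delta=\frac{2\epsilon}{\kappa m},\qquad\theta=\delta\sqrt{m\lambda}\le\frac\tau2 .
\]
Let $\xi_i$ be independent Bernoulli variables with means $\delta p_i$, independent of $U=(U_1,\dots,U_m)$. Set $U_i'=\tau U_i$ if $\xi_i=1$ and $U_i'=U_i$ otherwise. Let $M'$ be the supremum computed from $U'$. We bound $\Pp(M'>z)-\Pp(M>z)$ from below and from above.

\medskip\noindent\textbf{Step 1: lower bound.}
For fixed $(a,t)$, replacing $U$ by $U'$ changes the sum by $\Delta=\sum_ia_i\xi_i\one\{U_i>t\}$, because $t\ge\tau$. Given $U$, on $E$, the variable $\Delta$ has mean at least $\delta\kappa m=2\epsilon$ and variance at most $\delta m\le\epsilon^2/4$. Apply Chebyshev's inequality along a sequence of pairs $(a,t)$ at which the original sum tends to $M$. This gives, on $E$,
\begin{equation}\label{eq:cheb}
\Pp\big(M'<M+(1-l)\epsilon\mid U\big)\le\frac1{4(l+1)^2},\qquad l=0,1,2,\dots
\end{equation}
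Write $D(z)=\Pp(z-\epsilon<M\le z)$ and $D^*(z)=\sup_{z'\ge z}D(z')$. The case $l=0$ gives
\[
\Pp(M\le z<M')\ge\tfrac34D(z)-\pi .
\]
For $l\ge1$, the inequalities $z+(l-1)\epsilon<M\le z+l\epsilon$ and $M'\le z$ imply the event in \eqref{eq:cheb}. Therefore
\[
\Pp(M'\le z<M)\le\pi+\sum_{l\ge1}\frac{D(z+l\epsilon)}{4(l+1)^2}\le\pi+\tfrac14D^*(z).
\]
Subtracting, we get
\begin{equation}\label{eq:lower}
\Pp(M'>z)-\Pp(M>z)\ge\tfrac34D(z)-\tfrac14D^*(z)-2\pi .
\end{equation}

\noindent\textbf{Step 2: upper bound.}
The vector $U'$ has density $\mathcal L(u)=\prod_i(1+\delta p_ig(u_i))$ on $(0,1)^m$, where $g=\tau^{-1}\one_{(0,\tau)}-1$. We have $\log\mathcal L(U')\le\sum_i\delta p_ig(U_i')$. This sum has mean at most $m\delta^2/\tau\le\theta/\tau$, and its terms are independent with ranges of length at most $\delta/\tau$. By Hoeffding's inequality, it exceeds $2\theta/\tau$ with probability at most $e^{-2\lambda}$. Since $2\theta/\tau\le1$,
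\begin{equation}\label{eq:upper}
\Pp(M'>z)\le e^{2\theta/\tau}\Pp(M>z)+e^{-\lambda}\le\Big(1+\frac{4\theta}\tau\Big)\Pp(M>z)+e^{-\lambda}.
\end{equation}
Combine \eqref{eq:lower} and \eqref{eq:upper} at each $z'\ge z$ and take the supremum over $z'$. The result is
\[
\tfrac12D^*(z)\le\frac{4\theta}{\tau}\Pp(M>z)+2\pi+e^{-\lambda},
\]
which implies the claim.

If $\pi$ is the second probability, set $U_i'=1-\tau U_i$ when $\xi_i=1$. Then $\Delta=-\sum_ia_i\xi_i\one\{U_i\le t\}$ and $g=\tau^{-1}\one_{(1-\tau,1)}-1$, and both steps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
We may assume that $\mathcal E=-\mathcal E$, and we work on regular designs. By Markov's inequality, an event of probability at most $h^{A+2}$ has $\PX$-probability at most $h^A$, outside a set of designs of probability at most $h^2$. We use this three times, so the excluded designs have total probability at most $4h^2\le h$.

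\medskip\noindent\textbf{Step 1: removing the extreme values of $t$.}
Fix $\bm e\in\mathcal E$. Under $\PX$, the variables $\bm e^\top\bm Z(1/2,x_l)$, $1\le l\le J$, are independent. By \eqref{eq:regular}, each is a sum of independent centered terms bounded by $C/N$, with variance $\sigma_l^2\in[c/N,C/N]$. By Lemma \ref{lem:kolm} and \eqref{eq:bw}, it exceeds $\sigma_l\sqrt{dL}$ with probability at least $h^{3d/4}$. Hence, for some $c_0>0$,
\[
\PX\big(T^\circ\le c_0\sqrt{L/N}\big)\le\exp(-Jh^{3d/4})\le h .
\]
For $t\notin[\tau,1-\tau]$, the coordinates of $\bm\phi(u_i)(\one\{U_i\le t\}-t)$ are centered and have second moments at most $C\tau h^d$. By Lemma \ref{lem:max} and \eqref{eq:regular}, with $\PX$-probability at least $1-h$,
\[
\sup_{t\notin[\tau,1-\tau],\,x\in\X}\frac{\|\bm Z(t,x)\|}{s(x)}\le C\big(\sqrt{\tau L/N}+L/N\big),
\]
where $C$ does not depend on $\tau$. Fix $\tau\in(0,1/2)$ so small that the right side is eventually below $c_0\sqrt{L/N}$. Let $T^\tau$ be $T^\circ$ with $t$ restricted to $[\tau,1-\tau]$. Then $\PX(T^\tau\ne T^\circ)\le2h$.

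\medskip\noindent\textbf{Step 2: one cell.}
Lemma \ref{lem:max} shows that, with $\PX$-probability at least $1-h^{d+1}$,
\begin{equation}\label{eq:good}
\sup_{t,x}\Big\|\sum_i\bm W_i(x)\bm r(u_i)^\top\big(\one\{U_i\le t\}-t\big)\Big\|\le C\sqrt{L/N}.
\end{equation}
Fix a cell $Q_j$, and let $\iota=(1,\dots,1)^\top\in\R^d$. For $X_i\in Q_j^+$, put
\[
\bm p_i=\bm r\big((X_i/h-j+\iota)/3\big)\in[0,1]^{d+1}.
\]
This vector does not depend on $x$. For $x\in Q_j\cap\X$, we have $\bm p_i=A_x\bm r(u_i)$, where
\[
A_x=\begin{pmatrix}1&0\\(x/h-j+\iota)/3&I/3\end{pmatrix}.
\]
Both $A_x$ and its inverse are uniformly bounded. By \eqref{eq:reproduce}, on the event \eqref{eq:good},
\begin{equation}\label{eq:drift}
\begin{aligned}
\sum_i(\bm e^\top\bm W_i(x))\,\bm p_i\one\{U_i>t\}&=(1-t)A_x\bm e+O(\sqrt{L/N}),\\
\sum_i(\bm e^\top\bm W_i(x))\,\bm p_i\one\{U_i\le t\}&=tA_x\bm e+O(\sqrt{L/N}),
\end{aligned}
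\end{equation}
uniformly in $\bm e$, $t$ and $x$.

Divide the pairs $(\bm e,x)\in\mathcal E\times(Q_j\cap\X)$ into $2(d+1)$ \emph{types}, according to the position $\nu$ and the sign of the first coordinate of $A_x\bm e$ with the largest modulus. That modulus is at least $c$. Fix a nonempty type. Let $\mathcal A$ consist of the vectors with entries
\[
a_i=c_1N\,\bm e^\top\bm W_i(x)/s(x),\qquad X_i\in Q_j^+,
\]
for $(\bm e,x)$ of this type, where the constant $c_1>0$ ensures $|a_i|\le1$. Let $p_i$ be coordinate $\nu$ of $\bm p_i$. Add dummy variables with $a_i=p_i=0$, so that every cell has the same number $m=\lceil CN\rceil$ of variables. Denote the supremum in Lemma \ref{lem:anti} by $M_j$.

Use the first line of \eqref{eq:drift} for a type with positive sign, and the second for a type with negative sign. Since $t\in[\tau,1-\tau]$ and $L/N\to0$, there is a fixed $\kappa>0$ for which $\pi\le h^{d+1}$. Lemma \ref{lem:anti} with $\lambda=(d+1)L$ now gives, for $8/\kappa\le\epsilon'\le c\sqrt{N/L}$ and all $z$,
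\begin{equation}\label{eq:cell}
\PX(z-\epsilon'<M_j\le z)\le C\epsilon'\sqrt{L/N}\;\PX(M_j>z)+6h^{d+1}.
\end{equation}

\noindent\textbf{Step 3: all cells.}
Fix a type and a color. The corresponding $M_j$ are independent under $\PX$, and there are $O(h^{-d})$ of them. By \eqref{eq:cell},
\begin{align*}
\PX\big(z-\epsilon'<\max_jM_j\le z\big)
&\le\sum_j\PX(z-\epsilon'<M_j\le z)\prod_{j'\ne j}\PX(M_{j'}\le z)\\
&\le C\epsilon'\sqrt{L/N}\,\sum_j\PX(M_j>z)\prod_{j'\ne j}\PX(M_{j'}\le z)+Ch .
\end{align*}
The last sum is the probability that exactly one $M_j$ exceeds $z$, so it is at most one. The variable $c_1NT^\tau$ is the largest of at most $2(d+1)3^d$ such maxima. Therefore
\[
\sup_z\PX(z-\epsilon'<c_1NT^\tau\le z)\le C\big(\epsilon'\sqrt{L/N}+h\big).
\]
After enlarging $C$, this also holds for $\epsilon'>c\sqrt{N/L}$, where it is trivial. Taking $\epsilon'=2c_1N\epsilon+8/\kappa$ and using Step 1 proves \eqref{eq:anti}.

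\medskip\noindent\textbf{Step 4: the approximation.}
By continuity, the range of $F(\cdot|x)$ contains $(0,1)$. Also $\bm Z(0,x)=\bm Z(1,x)=0$. Theorem \ref{thm:rep} therefore gives $\PX(|T-T^\circ|>CR_n)\le h$. It follows that
\[
|\PX(T\le z)-\PX(T^\circ\le z)|\le h+\PX(|T^\circ-z|\le CR_n).
\]
Now \eqref{eq:kolm} follows from \eqref{eq:anti}, \eqref{eq:small} and $h\le\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
On regular designs, $\sup|\hat F-F|/s$ differs from $T$ by at most $Cb_n$. Repeat Step 4 above with $R_n+b_n$ in place of $R_n$, at $z=q_\alpha$. We have
\[
0\le\PX(T^\circ\le q_\alpha)-(1-\alpha)\le\PX(T^\circ=q_\alpha),
\]
and the right side is bounded by \eqref{eq:anti} with $\epsilon=0$. Averaging over the design gives the coverage statement.

The bound $b_n=O(\rho)$ follows from $\|\bm b\|\le C\rho$ in the proof of Theorem \ref{thm:rep}. In the smooth case, as in Theorem 1 of \citet{xie}, Taylor's formula and the symmetry of $k$ give
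\[
\E[K_1(y)\mid X_1]=F(y|x)+h\,u_1^\top\nabla_xF(y|x)+O(h_1^2+h_2^2)
\]
uniformly on the window. Substituting this in the definition of $\bar{\bm\beta}$ and using Lemma \ref{lem:design} gives $b_n=O(h_1^2+h_2^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $W_i=\bm e_0^\top\bm W_i$. For $1\le l\le J$, choose $y_l$ with $F(y_l|x_l)=1/2$.

\medskip\noindent\textbf{Part (i).}
Fix any design for which all $\hat\Xi(x_l)$ are invertible. The windows of the $x_l$ are disjoint and $2n/J\le CL$. Hence at least $J/2$ of them contain at most $m=\lceil CL\rceil$ observations. Consider one such window. With probability at least $1-2\rho m\ge1/2$, none of its $U_i$ is within $\rho$ of $1/2$. Conditionally on this event, \eqref{eq:sandwich} and \eqref{eq:reproduce} give
\[
\hat F(y_l|x_l)-\tfrac12=\tfrac12\sum_iW_i(x_l)\varepsilon_i,
\]
where the $\varepsilon_i$ are independent symmetric signs.

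Let $\theta\in(0,1)$. Since $\sum_i|W_i(x_l)|\ge1$, the $\lceil\theta m\rceil$ largest moduli in the window (all of them, if there are fewer) sum to at least $\theta$. With probability at least $2^{-\theta m-1}$, the corresponding terms $W_i\varepsilon_i$ are all nonnegative. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. Thus the error at $(y_l,x_l)$ is at least $\theta/2$ with probability at least $2^{-\theta m-3}$. For a small fixed $\theta$, this probability is at least $h^{d/2}/8$. By independence across windows,
\[
\PX\big(\sup|\hat F-F|<\theta/2\big)\le\exp(-Jh^{d/2}/16)\to0 .
\]

\noindent\textbf{Part (ii), Step 1: a tail bound for fixed weights.}
We work on regular designs. For $t\in(0,1)$, let $\psi_t(\theta)=\log\E\exp\{\theta(\one\{U_1\le t\}-t)\}$. With $\zeta_t=\log(t/(1-t))$, we have $\psi_t''(\zeta)=\frac14-\frac14\tanh^2((\zeta+\zeta_t)/2)$. Hence, for $0<\theta\le1$,
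\[
\frac{\theta^2}8-\psi_t(\theta)=\frac14\int_0^\theta(\theta-\zeta)\tanh^2\Big(\frac{\zeta+\zeta_t}2\Big)d\zeta\ge\frac{\theta^2}{32}\tanh^2\frac\theta{16}\ge c\theta^4 .
\]
Here we used that $|\zeta+\zeta_t|\ge\theta/8$ on a subset of $[0,\theta/2]$ of length at least $\theta/4$. Since $\psi_t(-\theta)=\psi_{1-t}(\theta)$, we get $\psi_t(\theta)\le\theta^2/8-c\theta^4$ for all $|\theta|\le1$ and all $t$.

Fix a cell $Q_j$ and $x\in Q_j\cap\X$. Put $a_i=\sqrt N\,W_i(x)/\hat s(x)$ and $S_a(t)=\sum_ia_i(\one\{U_i\le t\}-t)$. Then $\sum a_i^2=1$ and $|a_i|\le C/\sqrt N$. At most $CN$ of the $a_i$ are nonzero, so $\sum a_i^4\ge c/N$. For $0<z\le\sqrt{dL}$ we have $4z|a_i|\le1$, and Chernoff's bound with parameter $4z$ gives
\[
\PX(|S_a(t)|>z)\le2\exp(-2z^2-c_2z^4/N)
\]
for a constant $c_2>0$.

The supremum of $|S_a|$ is one of the values $|S_a(U_i)|$ or $|S_a(U_i-)|$ with $a_i\ne0$. Given $U_i=t$, replace the $i$th indicator by an independent copy of $\one\{U_1\le t\}$. This changes either value by at most $|a_i|$ and produces a variable with the law of $|S_a(t)|$ under $\PX$. A union bound over $i$ yields
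\begin{equation}\label{eq:fourth}
\PX\Big(\sup_t|S_a(t)|>z+C/\sqrt N\Big)\le CN\exp(-2z^2-c_2z^4/N).
\end{equation}

\noindent\textbf{Part (ii), Step 2: an upper bound for $T$.}
We have $\sqrt Na_i=\bm b^\top\bm\phi(u_i)$ for a vector $\bm b$ with $\|\bm b\|\le C$. These functions form a Euclidean class. Take a $1/N$-net with respect to the empirical distribution of the $X_i$ in $Q_j^+$. It provides at most $CN^C$ of the vectors $a$ that approximate all the others, for $x\in Q_j\cap\X$, to within $C/\sqrt N$ in $\ell_1$-norm. Summing \eqref{eq:fourth} over the nets and the cells,
\[
\PX\big(\sqrt N\,T^\circ>z+C/\sqrt N\big)\le CN^C\exp(dL-2z^2-c_2z^4/N).
\]
Put $c_3=c_2/32$ and choose $2z^2=dL-c_3L^2/N$. Then $z^2\ge L/4$, and the right side is at most $CN^C\exp(-c_3L^2/N)$. It tends to zero because $N\le L^2$ and $L^2/N\gg\log L$. Both $1/\sqrt N$ and $\sqrt NR_n$ are $o(L^{-1/2})$. By Theorem \ref{thm:rep}, with probability tending to one,
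\begin{equation}\label{eq:Tsmall}
2NT^2\le dL-c_3L^2/N+1\le dL-2\log L .
\end{equation}

\noindent\textbf{Part (ii), Step 3: a lower bound for $\mathbb G$.}
By \eqref{eq:sandwich}, $K_i(y_l)$ has conditional variance $1/4+O(\rho)$ when $X_i$ is in the window of $x_l$. Hence the variables $\mathbb G(y_l,x_l)$ are independent with variances $(1+O(\rho))/(4N)$. The largest square of $J$ independent standard normal variables exceeds $2dL-\frac32\log L$ with probability at least $1-\exp(-cL^{1/4})$. Since $\rho L\to0$, we have $2N\sup\mathbb G^2>dL-\log L$ with probability tending to one. Comparing with \eqref{eq:Tsmall} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Put $Z=\bm e_0^\top\bm Z$ and $z_n=\sqrt{\Lambda_n/(2N)}$. Since $R_n=o(\sqrt{L/N})$, Theorem \ref{thm:rep} reduces the claim to $\sup|Z|/z_n\to1$ in probability. We work on regular designs and fix $\epsilon\in(0,1)$.

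\medskip\noindent\textbf{Step 1: discretization.}
Fix $\eta\in(0,1)$, and consider $x,x'\in\X$ with $\|x-x'\|_\infty\le\eta h$, and $|t-t'|\le\eta$. Translating a function of bounded variation by at most $\eta$ changes it by $O(\eta)$ in $L_1$. Since $f_X$ is bounded,
\[
\|\Xi(x)-\Xi(x')\|+\|\Gamma(x)-\Gamma(x')\|\le C\eta .
\]
For the same reason, the increment of $\bm\phi(u_1(x))(\one\{U_1\le t\}-t)$ between $(t,x)$ and $(t',x')$ has second moment at most $C\eta h^d$. By Lemmas \ref{lem:design} and \ref{lem:max}, with probability tending to one, all the corresponding increments of $Z$ are at most $C\sqrt{\eta L/N}$, where $C$ does not depend on $\eta$. Choose $\eta$ so small that this is at most $\epsilon z_n$ and that, for large $n$ and all such $x,x'$,
\begin{equation}\label{eq:ratio}
(1+\epsilon)^{-1}\le\hat s(x')^2/v(x)\le1+\epsilon .
\end{equation}
Partition $\R^d$ into cubes of side $\eta h$, and choose a point $\tilde x_l\in\X$ in each cube that meets $\X$.

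\medskip\noindent\textbf{Step 2: upper bound.}
By Hoeffding's inequality and \eqref{eq:ratio}, for every $t$ and every $x\in\X\cap B(\tilde x_l,\eta h)$,
\[
\PX\big(|Z(t,\tilde x_l)|>(1+\epsilon)z_n\big)\le2\exp\{-(1+\epsilon)\Lambda_n/v(x)\}.
\]
The sets $\X\cap B(\tilde x_l,\eta h)$ have volume at least $\lambda_0(\eta h)^d$ and bounded overlap. Average over $x$, and sum over $l$ and over an $\eta$-grid of values of $t$. By \eqref{eq:Lambda}, the total is at most
\[
C_\eta h^{-d}\int_\X e^{-(1+\epsilon)\Lambda_n/v(x)}dx\le C_\eta e^{-c\epsilon\Lambda_n}\to0 .
\]
Hence $\sup|Z|\le(1+2\epsilon)z_n$ with probability tending to one.

\medskip\noindent\textbf{Step 3: lower bound.}
The conditional variance of $Z(1/2,\tilde x_l)$ is $\hat s(\tilde x_l)^2/(4N)$. By Lemma \ref{lem:kolm} and \eqref{eq:ratio}, for every $x\in\X$ in the cube of $\tilde x_l$,
\[
\PX\big(Z(1/2,\tilde x_l)>(1+\epsilon)^{-3/2}z_n\big)\ge\exp\Big\{-\frac{\Lambda_n}{(1+\epsilon)v(x)}\Big\}.
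\]
Each cube has volume at most $h^d$, so by \eqref{eq:Lambda} these probabilities sum to at least $e^{c\epsilon\Lambda_n}$. The points $\tilde x_l$ can be split into $C_\eta$ groups, each with disjoint windows. In one group the sum is at least $e^{c\epsilon\Lambda_n}/C_\eta\to\infty$. By independence, one of its events occurs with probability tending to one. As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Uniform continuity of $f_X$ gives $v(x)=V((\X-x)/h)/f_X(x)+o(1)$, uniformly on $\X$. Each $V_G$ is finite, because $\mathcal C_G-z\supset\mathcal C_G$ for $z\in\mathcal C_G$. Put $v_G=V_G/\min_Gf_X$ and $\lambda_*=\max_G\dim(G)v_G$. To prove $\Lambda_n/L\to\lambda_*$, it suffices to show that
\[
I_n(\lambda)=h^{-d}\int_\X h^{\lambda/v(x)}dx
\]
tends to zero for $\lambda>\lambda_*$ and to infinity for $0<\lambda<\lambda_*$.

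For $x\in\X$, consider the facets whose hyperplanes are within distance $\sqrt d\,h$ of $x$. By compactness, for small $h$ they intersect in a nonempty face $G$, with $G=\X$ if there are none. The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints \citep{hoffman}. Hence $\|x-g\|\le Ch$ for some $g\in G$. Inside $[-1,1]^d$, the set $(\X-x)/h$ coincides with $\mathcal C_G-z$, where $z=(x-g)/h\in\mathcal C_G$. Thus $v(x)\le v_G+o(1)$. The points assigned to $G$ have volume $O(h^{d-\dim G})$, so for $\lambda>\lambda_*$,
\[
I_n(\lambda)\le C\sum_Gh^{\lambda/v_G-\dim G+o(1)}\to0 .
\]

Now let $0<\lambda<\lambda'<\lambda_*$, and let $G$ attain $\lambda_*$. The map $z\mapsto V(\mathcal C_G-z)$ is continuous. Hence there are a closed $\dim(G)$-dimensional ball $B$ in the relative interior of $G$ and a $d$-dimensional ball $B'\subset\mathcal C_G$ such that
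\[
\dim(G)\,V(\mathcal C_G-z)/f_X(g)\ge\lambda'\qquad\text{for all }g\in B,\ z\in B'.
\]
For small $h$, the set $B+hB'$ lies in $\X$ and has volume at least $ch^{d-\dim G}$. On this set $v\ge\lambda'/\dim(G)-o(1)$. Therefore $I_n(\lambda)\to\infty$.

Finally, take the uniform kernel and a face of the cube of dimension $j$. Up to reflections and a permutation of coordinates, $(\mathcal C_G-z)\cap[-1,1]^d$ is a box $D=[-1,1]^j\times\prod_{\ell=1}^{d-j}[-\zeta_\ell,1]$ with $\zeta_\ell\in[0,1]$. Let $\mu$ and $\Sigma$ be the mean and covariance of the uniform law on $D$. Then
\[
V(D)=\frac{1+\mu^\top\Sigma^{-1}\mu}{\vol(D)}=\frac{1+3\sum_\ell(1-\zeta_\ell)^2/(1+\zeta_\ell)^2}{2^j\prod_\ell(1+\zeta_\ell)} .
\]
This is largest at $\zeta=0$, so $V_G=2^{-j}(1+3(d-j))$. Since $j2^{-j}\le1/2$, the maximum of $jV_G$ is $(3d-2)/2$, attained at $j=1$.
\end{proof}

\section{Preliminary Results in Empirical Process Theory}\label{app:ept}

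A uniformly bounded class of functions is \emph{Euclidean} with coefficients $(A_0,v_0)$ if its $L_2(P)$ covering number at radius $\epsilon$ is at most $A_0\epsilon^{-v_0}$, for all probability measures $P$ and all $\epsilon\in(0,1]$. Our classes are indexed in a jointly measurable way by finite-dimensional parameters, so the usual measurability conditions hold. The results below are standard.

\begin{lemma}\label{lem:eucl}
(a) If $g:\R\to\R$ has bounded variation, then $\{g((\cdot-x)/h):x\in\R,\ h>0\}$ is Euclidean. (b) A class of $[0,1]$-valued functions that is totally ordered pointwise is Euclidean with universal coefficients. (c) Bounded sets of constants are Euclidean. Subclasses, sums and products of Euclidean classes are Euclidean, with coefficients depending only on the original coefficients and bounds.
\end{lemma}

\begin{proof}
Part (a) is Lemma 22 of \citet{np}. Part (b) follows from $P(g-g')^2\le|Pg-Pg'|$. Part (c) follows by combining nets with the triangle inequality; see Appendix B of \citet{xie}.
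\end{proof}

\begin{lemma}\label{lem:max}
Let $h\to0$. Let $\mathcal G_n$ be Euclidean classes of functions of $(X_1,U_1)$ with a common bound $M$ and common coefficients. Suppose that $\E g^2\le\sigma_n^2h^d$ on $\mathcal G_n$, where $\sigma_n^2\ge h$ and $\sigma_n=O(1)$. For every $A>0$ there is $C$, depending only on $A$, $d$, $M$ and the coefficients, such that for large $n$,
\[
\Pp\bigg(\sup_{g\in\mathcal G_n}\Big|\frac1N\sum_{i=1}^n\big(g(X_i,U_i)-\E g\big)\Big|>C\Big(\sigma_n\sqrt{\frac LN}+\frac LN\Big)\bigg)\le h^A .
\]
\end{lemma}

\begin{proof}
Let $\Delta_n$ be $N$ times the supremum, and put $\sigma^2=\sigma_n^2h^d$. Symmetrization and Proposition 2.1 of \citet{gg} give, for small $\sigma$,
\[
\E\Delta_n\le C\big(\sqrt{n\sigma^2\log(1/\sigma)}+\log(1/\sigma)\big).
\]
Here $\log(1/\sigma)\le(d+1)L$. Talagrand's inequality, in the form of \citet{massart}, states that for a universal $C$ and all $\lambda>0$,
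\[
\Pp\big(\Delta_n>2\E\Delta_n+C\sqrt{n\sigma^2\lambda}+CM\lambda\big)\le e^{-\lambda}.
\]
Take $\lambda=AL$.
\end{proof}

\begin{lemma}\label{lem:kolm}
For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $S$ be a finite sum of independent centered variables bounded in modulus by $b$, and let $\sigma^2=\E S^2>0$. If $z\ge\sigma/\eta$ and $zb\le\eta\sigma^2$, then
\[
\Pp(S>z)\ge\exp\{-(1+\epsilon)z^2/(2\sigma^2)\}.
\]
\end{lemma}

\begin{proof}
This is Kolmogorov's converse exponential inequality; see Lemma 8.1 of \citet{lt}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.39623(2026)]{gap}
arXiv:2612.39623 (2026). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. Preprint.

\bibitem[Belloni et al.(2019)]{bccf}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{Journal of Econometrics}, 213.

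\bibitem[Cattaneo et al.(2024)]{ccjm}
Cattaneo, M. D., Chandak, R., Jansson, M., and Ma, X. (2024). Boundary adaptive local polynomial conditional density estimators. \emph{Bernoulli}, 30.

\bibitem[Cattaneo et al.(2026)]{cmu}
Cattaneo, M. D., Masini, R. P., and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

\bibitem[Cattaneo and Yu(2025)]{cy}
Cattaneo, M. D. and Yu, R. (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Annals of Statistics}, 53.

\bibitem[Chatterjee(2019)]{chatterjee}
Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47.

\bibitem[Chernozhukov et al.(2014)]{cck}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics}, 42.

\bibitem[D\"umbgen and L\"uthi(2022)]{dl}
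D\"umbgen, L. and L\"uthi, L. (2022). Honest confidence bands for isotonic quantile curves. arXiv:2206.13069.

\bibitem[Einmahl and Mason(2000)]{em}
Einmahl, U. and Mason, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{Journal of Theoretical Probability}, 13.

\bibitem[Fan and Guerre(2016)]{fg}
Fan, Y. and Guerre, E. (2016). Multivariate local polynomial estimators: uniform boundary properties and asymptotic linear representation. \emph{Advances in Econometrics}, 36.

\bibitem[Ferrigno et al.(2014)]{ferrigno}
Ferrigno, S., Foliguet, B., Maumy-Bertrand, M., and Muller-Gueudin, A. (2014). Certainty bands for the conditional cumulative distribution function and applications. arXiv:1407.4909.

\bibitem[Gin\'e and Guillou(2001)]{gg}
Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 37.

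\bibitem[Hoffman(1952)]{hoffman}
Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49.

\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Massart(2000)]{massart}
Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Annals of Probability}, 28.

\bibitem[Nolan and Pollard(1987)]{np}
Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. \emph{Annals of Statistics}, 15.

\bibitem[O'Donnell et al.(2022)]{ost}
O'Donnell, R., Servedio, R. A., and Tan, L.-Y. (2022). Fooling polytopes. \emph{Journal of the ACM}, 69.

\bibitem[Parzen et al.(1994)]{pwy}
Parzen, M. I., Wei, L. J., and Ying, Z. (1994). A resampling method based on pivotal estimating functions. \emph{Biometrika}, 81.

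\bibitem[Xie(2021)]{xie}
Xie, H. (2021). Uniform convergence results for the local linear regression estimation of the conditional distribution. arXiv:2112.08546.

\end{thebibliography}

\end{document}
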